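\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks[4]

\newtheorem{asmp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfl}{\mathbf{1}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\tp}{\textup{T}}
\newcommand{\ls}{\ell_{\textup{s}}}
\newcommand{\ld}{\ell_{\textup{d}}}
\newcommand{\sbm}{\textup{SBM}(\mathbf{n},\bm{\ell})}
\newcommand{\ssbm}{\textup{SSBM}(n,\bm{\ell})}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
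\DeclareMathOperator{\spn}{span}

\title{\LARGE \bf A Short Proof of Community Recovery from\\
Equilibria of Nonlinear Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Xing, Bizyaeva, and Johansson on detecting the two communities of a stochastic block model from one equilibrium of nonlinear opinion dynamics. Once the saturation is inverted, a single inner product bounds the distance from an equilibrium to the vectors that are constant on each community. This bound replaces the Lyapunov--Schmidt reduction, the eigenvector perturbation theory, and the eigenvector calculations of the original argument. It applies to every nonzero equilibrium in an explicit range of the attention parameter. The two recovery statements, as originally printed, are false in certain boundary regimes. Each is proved under one added condition, and counterexamples show that neither condition can be dropped. The non-recovery statement needs no added condition and is extended to assortative networks.
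\end{abstract}

\section{Introduction}

The states of a networked system are often easier to observe than its links, so it is natural to ask what they reveal about communities. For the saturated opinion dynamics of~\cite{bfl}, Xing, Bizyaeva, and Johansson~\cite{xbj} answer this question in terms of one equilibrium. Their main theorem states that $k$-means recovers a leader-follower structure under positive influence, and that it recovers two symmetric disassortative communities under negative but not under positive influence. Their argument passes through an eigenvector of the sampled graph and an eigenvector of the expected graph. The purpose of this paper is to show that the equilibrium can be compared with the communities directly.

\subsection{Related Work}
Recovery in the stochastic block model (SBM) from observed edges is surveyed in~\cite{abbe}, and the threshold for almost exact recovery of two equal communities can be found in~\cite{yp,mns}. The papers~\cite{wai,schaub,xj} study recovery from the states of linear dynamics.

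For the nonlinear model, the proof in~\cite{xbj} combines a Lyapunov--Schmidt reduction at the bifurcation found in~\cite{patterns}, the concentration bound of~\cite{cr}, the Davis--Kahan theorem~\cite{dk}, and an analysis of the expected eigenvectors. The later papers~\cite{large,graphon} approximate equilibria under positive influence by graphon limits. They also rely on bifurcation analysis and on the perturbation of a leading eigenvector.

Several ingredients below have precedents. The saturation is inverted in~\cite[Algorithm~2]{xbj}, there in order to estimate the adjacency matrix. The argument closest to Lemma~\ref{lem_proj} is that of Couthures et al.~\cite[Proposition~1(i)]{rnp}, who combine a projection with a slope bound to show that all equilibria of a related model are consensus states below a spectral threshold (see also~\cite{robust}). Lemma~\ref{lem_proj} is a perturbed version of this idea, and for a linear equation it is the usual proof of a Davis--Kahan bound. Lemma~\ref{lem_kmeans} is the scalar case of the $k$-means argument in~\cite[Lemma~5.3]{lr}. The comparison of opinions with degrees parallels the first-order eigenvector approximation of~\cite{afwz}. These ingredients are all proved here in the form needed.

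\subsection{Contributions}
We prove~\cite[Theorem~1]{xbj}, with the corrections listed in Remark~\ref{rmk_diff}, from a one-line monotonicity inequality (Theorem~\ref{thm_main}). The same inequality serves all three parts. The proof uses no bifurcation theory and no eigenvector of the sampled graph. Beyond elementary probability, its only external input is a general bound on the norm of a random matrix, which plays the role that~\cite{cr} plays in~\cite{xbj}.

The proof also gives explicit ranges for the attention parameter, and it establishes the failure of recovery in the assortative case, which~\cite{xbj} observes in simulation. Finally, we show that the two recovery statements cannot be proved exactly as printed (Proposition~\ref{prop_counter}).

\subsection{Outline}
Sections~\ref{sec_prel} and~\ref{sec_problem} recall the setting. The results are stated and discussed in Section~\ref{sec_main}, followed by conclusions in Section~\ref{sec_concl}. Appendix~\ref{app_main} contains the whole proof of the theorem, and the other two appendices concern its scope.

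\medskip
\noindent\textbf{\emph{Notation}.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\bfx\|_1=\sum_i|x_i|$, and $\bfl$ for the all-one vector. Scalar functions act on vectors entrywise. Asymptotic notation refers to $n\to\infty$, with deterministic implied constants, and $a\sim b$ means $a/b\to1$. An event holds with high probability (w.h.p.) if its probability tends to one.

\section{Preliminaries}\label{sec_prel}

\subsection{Nonlinear Opinion Dynamics}
Let $A=[a_{ij}]$ be the adjacency matrix of a simple undirected graph on $\cV=\{1,\dots,n\}$. Without external input, the opinions follow
\begin{align}\label{eq_model}
 \dot{\bfx}=-d\bfx+u\tanh(\alpha\bfx+\gamma A\bfx).
\end{align}
The damping $d>0$ and the self weight $\alpha\ge0$ are fixed, $u>0$ is the attention, and $\gamma$ is the influence weight. On a connected graph, nonzero equilibria bifurcate from the origin at
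\[
 u_1=\frac{d}{\alpha+\gamma\lambda_{\max}(A)}\quad\text{or}\quad
 u_2=\frac{d}{\alpha+\gamma\lambda_{\min}(A)},
\]
for $\gamma>0$ or $\gamma<0$, respectively. For $\gamma>0$ their entries share one sign~\cite[Theorem~1]{patterns}. The proof of Theorem~\ref{thm_main} does not use these facts.

\subsection{Stochastic Block Model}
\begin{defn}[SBM]
Split $\cV$ into communities $\cV_1$ and $\cV_2$ of sizes $n_1$ and $n_2$. In $\sbm$, distinct agents $i\in\cV_k$ and $j\in\cV_l$ are linked with probability $\ell_{kl}=\ell_{lk}$, independently over pairs. The symmetric model $\ssbm$ has $n_1=n_2$, $\ell_{11}=\ell_{22}=\ls$, and $\ell_{12}=\ld$.\hfill\QED
\end{defn}

\begin{asmp}\label{asmp}
Every $\ell_{kl}$ is $\omega(\log n/n)$. In the SSBM with $\ls>\ld$, also $\ld=\omega(\sqrt{\ls/n})$.
\end{asmp}

The second requirement is weaker than the condition $\ld=\omega(\sqrt{\ls\log n})$ printed in~\cite{xbj}. It is also weaker than $\ld=\omega(\sqrt{\ls\log n/n})$, which is presumably what was intended.

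\begin{defn}
The accuracy of a partition of $\cV$ into two clusters is the fraction of correctly labeled agents, under the better of the two matchings of clusters to communities. Almost exact recovery means accuracy $1-o(1)$ w.h.p.\hfill\QED
\end{defn}

\section{Problem Formulation}\label{sec_problem}
A graph is sampled from the SBM, and $\gamma=\pm1/\Delta$, with $\Delta$ the largest expected degree. Let $\bar u_1$ and $\bar u_2$ be defined as $u_1$ and $u_2$, with $\EE\{A\}$ in place of $A$.

\textbf{Problem.} Decide when clustering the entries of one nonzero equilibrium of~\eqref{eq_model} achieves almost exact recovery, for $u$ near $\bar u_1$ or $\bar u_2$.

\section{Detection Algorithm and Main Results}\label{sec_main}

\subsection{Detection from Single Equilibrium}
Algorithm~\ref{alg} is the method of~\cite{xbj}, with $k$-means understood as exact minimization. The within-cluster sum of squares of $\bfx$ for the partition $\{T,\cV\setminus T\}$ equals $\|\bfx\|^2-Q(T)$, where
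\[
 Q(T):=\frac{(\sum_{i\in T}x_i)^2}{|T|}+\frac{(\sum_{i\notin T}x_i)^2}{n-|T|}.
\]
Thus the algorithm maximizes $Q$.

\begin{algorithm}[t]
\caption{($k$-Means on One Equilibrium~\cite{xbj})}\label{alg}
\small
\begin{algorithmic}[1]
\STATE Observe an equilibrium $\bfx^*$ of~\eqref{eq_model}.
\STATE Return two nonempty clusters that minimize the within-cluster sum of squares of the entries of $\bfx^*$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm_main}
Let Assumption~\ref{asmp} hold, and let $\bfx^*$ be any nonzero equilibrium of~\eqref{eq_model}, for example one on the bifurcating branch.

\smallskip\noindent
(i) Let $\gamma=1/\Delta$, and let $u-\bar u_1$ be small enough.

\smallskip
(i.a) Consider $\sbm$ with $n_2=o(n_1)$, $\ell_{11}n_1=\Theta(\ell_{22}n_2)$, and $\ell_{12}=\Theta(\sqrt{\ell_{11}\ell_{22}})$. Algorithm~\ref{alg} achieves almost exact recovery if
\begin{align}\label{eq_condA}
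 \ell_{12}n_2\ge C\quad\text{or}\quad \ell_{12}n_2\to0,
\end{align}
where $C$ depends only on the constants in the two $\Theta$ relations.

\smallskip
(i.b) Consider $\ssbm$ and put $c(u):=\|\bfx^*\|$. W.h.p., there is $\theta\in\{1,-1\}$ with
\[
 \|\bfx^*-\theta c(u)\bfl/\sqrt n\|=o(c(u)),
\]
and $c(u)$ vanishes at the threshold $u_1=\bar u_1+o(1)$:
\begin{align}\label{eq_amp}
 c(u)^2\le 3n(u/d)^2(u/u_1-1).
\end{align}
Algorithm~\ref{alg} does not achieve almost exact recovery if $\liminf\ld/\ls>3$ or, more generally, if $\ls=O(\ld)$ and $\limsup\ls<1$.

\smallskip\noindent
(ii) Let $\gamma=-1/\Delta$, and let $u-\bar u_2$ be small enough. For $\ssbm$ with $\ls<\ld$, Algorithm~\ref{alg} achieves almost exact recovery if
\begin{align}\label{eq_condB}
 n(\ld-\ls)^2/\ld\to\infty .
\end{align}
This condition is automatic when $\limsup\ls/\ld<1$.\hfill\QED
\end{thm}

\begin{rmk}\label{rmk_diff}
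The statement corrects~\cite[Theorem~1]{xbj} in three places. Conditions~\eqref{eq_condA} and~\eqref{eq_condB} do not appear there, and Proposition~\ref{prop_counter} shows that the conclusions can fail without them. They exclude no case within reach of the original argument, whose eigenvector error bound tends to zero only if $\ell_{12}n_2$, respectively $n(\ld-\ls)^2/\ld$, is $\omega(\log n)$.

Third, the limit $c(u)\to0$ is taken as $u\to u_1$, as in~\cite[Lemma~1]{xbj}. The printed theorem writes $u\to\bar u_1$, but the branch leaves the origin at $u_1$, and the two thresholds agree only asymptotically. In terms of $\bar u_1$, \eqref{eq_amp} gives $c(u)/\sqrt n\to0$ as $n\to\infty$ and $u-\bar u_1\to0$.\hfill\QED
\end{rmk}

\begin{rmk}\label{rmk_range}
The phrase ``small enough'' has an explicit meaning. With the decreasing function $\lambda(u):=\Delta(d/u-\alpha)$, we require only
\begin{align}\label{eq_range}
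 \lambda(u)\ge
 \begin{cases}
 (1+\eta)\ell_{11}n_1&\text{in (i.a)},\\
 n\ls/2+n\ld/4&\text{in (i.b)},\\
 n(\ld-\ls)/4&\text{in (ii)},
 \end{cases}
\end{align}
where $\eta>0$ is a constant fixed in the proof. Note that $\lambda(\bar u_1)=\lambda_{\max}(\EE\{A\})$ and $\lambda(\bar u_2)=-\lambda_{\min}(\EE\{A\})$. The proof shows that these values exceed the bounds in~\eqref{eq_range} by a margin tending to infinity, so each range extends beyond $\bar u_k$. W.h.p.\ it also extends beyond $u_k$, because $\bfw^\tp A\bfw$ has variance at most one for an extreme unit eigenvector $\bfw$ of $\EE\{A\}$.

The permitted offset $u-\bar u_k$ is at least a constant in (i.b) if $\ls=O(\ld)$, in (ii) if $\limsup\ls/\ld<1$, and in (i.a) if $\alpha=0$. Otherwise it may shrink with $n$, as may the neighborhood supplied by the implicit function theorem in~\cite{xbj}. Appendix~\ref{app_fixed} treats a fixed offset in (i.a) with $\alpha>0$.\hfill\QED
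\end{rmk}

\quad\emph{Proof Sketch:}
An equilibrium solves $g(\bfx)=\pm A\bfx$, where $g$ is odd and has slope at least $\lambda(u)$. Let $\bfy$ be the projection of $\bfx$ onto a subspace of vectors that are constant on each community. Both $g$ and the matrix of link probabilities keep $\bfy$ in that subspace. Taking the inner product of the equation with $\bfx-\bfy$ therefore bounds $\bfx-\bfy$ by the noise in $A$, which gives recovery. In (i.b), the same bound shows that $g(x_i)$ is proportional to the degree of $i$ up to a bounded number of standard deviations, for most $i$. Both communities contain many agents of high and of low degree, so no threshold separates them. See Appendix~\ref{app_main} for the full proof.\hfill\QED

Except for~\eqref{eq_amp}, the proof uses only that $\tanh$ is odd, strictly increasing, and $1$-Lipschitz. It therefore covers all four saturating functions simulated in~\cite{xbj}.

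\subsection{Failure without the Added Conditions}

\begin{prop}\label{prop_counter}
For all $d>0$ and $\alpha\ge0$, part~(i.a) of Theorem~\ref{thm_main} becomes false if~\eqref{eq_condA} is deleted, and part~(ii) becomes false if~\eqref{eq_condB} is deleted. Moreover,~\eqref{eq_condB} is necessary for almost exact recovery whenever $\ld\le2/3$.\hfill\QED
\end{prop}

The proof is in Appendix~\ref{app_counter}. In the example for (i.a), $\ell_{12}n_2$ is a small constant. A fixed fraction of the followers (the agents in $\cV_1$) is then adjacent to a leader, and $k$-means gains more by splitting the followers than by isolating the leaders.

\section{Conclusion}\label{sec_concl}
One monotonicity inequality suffices to analyze community detection from a single equilibrium, and it applies to all nonzero equilibria in an explicit range of attention. A complete description of the leader-follower model with $\ell_{12}n_2=\Theta(1)$, where the outcome depends on the constants, is left open.

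\appendix
\subsection{Proof of Theorem~\ref{thm_main}}\label{app_main}

Write $\bfx=\bfx^*$ and $\lambda=\lambda(u)>0$. The entries of $\bfx$ lie in $(-u/d,u/d)$, and inverting $\tanh$ in~\eqref{eq_model} gives
\begin{align}\label{eq_g}
 g(\bfx)=\sgn(\gamma)A\bfx,\quad g(t):=\Delta\Big(\artanh\frac{dt}{u}-\alpha t\Big).
\end{align}
The function $g$ is odd, and $g'\ge\lambda$.

Let $[M]_{ij}:=\ell_{kl}$ for $i\in\cV_k$ and $j\in\cV_l$, including $i=j$, so that $\|M-\EE\{A\}\|\le1$. Put $W:=A-M$, and let $\bsig$ equal $1$ on $\cV_1$ and $-1$ on $\cV_2$. The range of $M$ lies in $\spn\{\bfl,\bsig\}$, and in the SSBM
\begin{align}\label{eq_M}
 M=\tfrac12(\ls+\ld)\bfl\bfl^\tp+\tfrac12(\ls-\ld)\bsig\bsig^\tp .
\end{align}

We use the following bound~\cite[Corollary~3.12 and Remark~3.13]{bvh}. Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, and at most one in absolute value, with $\sum_j\EE\{X_{ij}^2\}\le\Delta$ for all $i$. Then $\PP\{\|X\|\ge4\sqrt\Delta+t\}\le ne^{-t^2/c_0}$ for all $t\ge0$, where $c_0$ is universal. Taking $X=A-\EE\{A\}$ and $t=\sqrt\Delta$, and using $\Delta=\omega(\log n)$, we get w.h.p.
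\begin{align}\label{eq_W}
 \|W\|\le6\sqrt\Delta .
\end{align}
We work on this event. (The bound $O(\sqrt{\Delta\log n})$ of~\cite{cr} would serve equally well, at the cost of logarithmic factors in Assumption~\ref{asmp}, \eqref{eq_condA}, and~\eqref{eq_condB}.)

\begin{lem}\label{lem_proj}
Let $U$ be $\spn\{\bfl,\bsig\}$ or, in the SSBM, $\spn\{\bfl\}$ or $\spn\{\bsig\}$. Write $\bfx=\bfy+\bfz$ with $\bfy\in U$ and $\bfz\perp U$. If $\sgn(\gamma)\bfz^\tp M\bfz\le\beta\|\bfz\|^2$, then
\[
 (\lambda-\beta)\|\bfz\|\le\|W\bfx\| .
\]
\end{lem}
\begin{proof}
Each $y_i$ is an average of numbers $\pm x_j$, so $g(\bfy)$ is defined. It lies in $U$ because $g$ is odd, and $M\bfy\in U$ as well. Hence
\begin{align*}
 \lambda\|\bfz\|^2&\le\bfz^\tp(g(\bfx)-g(\bfy))=\sgn(\gamma)\bfz^\tp(M\bfz+W\bfx)\\
 &\le\beta\|\bfz\|^2+\|\bfz\|\,\|W\bfx\| ,
\end{align*}
which is the claim.
\end{proof}

\begin{lem}\label{lem_kmeans}
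Let $\bfy$ equal $p$ on $\cV_1$ and $q\ne p$ on $\cV_2$. If $r:=16\|\bfx-\bfy\|^2/(p-q)^2<\min\{n_1,n_2\}$, then Algorithm~\ref{alg} mislabels at most $r$ agents.
\end{lem}
\begin{proof}
Let $\hat x_i$ be the mean of the cluster containing $i$. Optimality gives $\|\hat\bfx-\bfx\|\le\|\bfy-\bfx\|$, so $\|\hat\bfx-\bfy\|\le2\|\bfx-\bfy\|$. Thus all but at most $r$ agents satisfy $|\hat x_i-y_i|<|p-q|/2$. Both communities contain such agents, so one cluster mean is that close to $p$ and the other to $q$. All these agents are therefore labeled correctly.
\end{proof}

\subsubsection{Proof of (i.a)}
Put $D:=\ell_{11}n_1=\omega(\log n)$ and $\mu:=\ell_{12}n_2$. In the basis of normalized community indicators, $M$ acts on $U=\spn\{\bfl,\bsig\}$ as $B=[\ell_{kl}\sqrt{n_kn_l}]$. Here $b_{11}=D$, and all four entries are $\Theta(D)$. Consequently
\[
 \lambda(\bar u_1)+1\ge\|B\|\ge(D^2+b_{12}^2)^{1/2}\ge(1+2\eta)D
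\]
for a constant $\eta>0$, which is the one used in~\eqref{eq_range}.

\textbf{Case 1: $\mu\ge C$.}
Since $\Delta=O(\ell_{12}n_1)=O(D^2/\mu)$, we have $\eps:=\|W\|/D=O(\mu^{-1/2})$. Lemma~\ref{lem_proj} with $\beta=0$ gives $\|\bfz\|\le\eps\|\bfx\|$. Let $p$ and $q$ be the values of $\bfy$ on $\cV_1$ and $\cV_2$, so that $n_1p^2+n_2q^2\le\|\bfx\|^2$. Then
\begin{align*}
 (1+\eta)D\|\bfx\|^2&\le\bfx^\tp g(\bfx)=\bfy^\tp M\bfy+\bfx^\tp W\bfx\\
 &\le(1+\eps)D\|\bfx\|^2+O(D)\sqrt{n_2}\,|q|\,\|\bfx\| .
\end{align*}
For $C$ large we have $\eps\le\eta/2$, so $\|\bfx\|=O(\sqrt{n_2}|q|)$ and $|p|\le\|\bfx\|/\sqrt{n_1}=o(|q|)$. In Lemma~\ref{lem_kmeans} this gives $r=O(\eps^2n_2)=O(n_2/\mu)$, which is below $n_2=o(n)$ for $C$ large.

\textbf{Case 2: $\mu\to0$.}
Let $\cN$ consist of $\cV_2$ and its neighbors. Since $\EE\{|\cN|\}\le n_2+\mu n_1$, w.h.p.\ $|\cN|=o(n)$. By the Chernoff bound, w.h.p.\ each agent of $\cV_1$ has at most $(1+\eta/2)D$ neighbors in $\cV_1$. Summing $\lambda|x_i|\le\sum_ja_{ij}|x_j|$ over $i\notin\cN$ yields
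\[
 (1+\eta)\textstyle\sum_{i\notin\cN}|x_i|\le(1+\eta/2)\|\bfx\|_1 .
\]
So the positive or the negative entries in $\cN$ form a set $T_0$ with $|\sum_{i\in T_0}x_i|\ge\kappa\|\bfx\|_1$, where $\kappa:=\eta/(4+4\eta)$. The smaller cluster $T$ of Algorithm~\ref{alg} then satisfies
\[
 \kappa^2\|\bfx\|_1^2/|\cN|\le Q(T_0)\le Q(T)\le\|\bfx\|_1^2/|T| .
\]
Hence $|T|=o(n)$, and at most $|T|+n_2=o(n)$ agents are mislabeled.

\subsubsection{Proof of (i.b)}
Here $\lambda(\bar u_1)=\Delta\ge n(\ls+\ld)/2-1$, and $\|W\|=o(n\ld)$ by Assumption~\ref{asmp}. Write $\bfx=t\bfl+\bfz$ with $\bfz\perp\bfl$. By~\eqref{eq_M}, Lemma~\ref{lem_proj} applies with $\beta=n\ls/2$ and gives $n\ld\|\bfz\|/4\le|t|\|W\bfl\|+\|W\|\|\bfz\|$. For large $n$, therefore, $t\neq0$ and
\begin{align}\label{eq_z}
 \|\bfz\|\le\frac{5|t|\,\|W\bfl\|}{n\ld}=o(|t|\sqrt n).
\end{align}
With $\theta=\sgn(t)$ and $c=\|\bfx\|$, we obtain $\|\bfx-\theta c\bfl/\sqrt n\|\le2\|\bfz\|=o(c)$. Next, $s\artanh s\ge s^2+s^4/3$ and $\sum_ix_i^4\ge c^4/n$ imply
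\[
 \lambda(u_1)c^2\ge\bfx^\tp A\bfx=\bfx^\tp g(\bfx)\ge\lambda c^2+\Delta(d/u)^3c^4/(3n),
\]
which is~\eqref{eq_amp}. Also $\lambda(u_1)=\lambda_{\max}(A)\sim\Delta$ by~\eqref{eq_W}, so $u_1=\bar u_1+o(1)$.

Now let $\ls=O(\ld)$ and $\limsup\ls<1$. We may take $t>0$, because $-\bfx$ is also an equilibrium. Every degree $\deg(i)$ has mean $\Delta$ and the same variance $v\ge(n/2-1)\ls(1-\ls)\to\infty$. Since $\EE\{\|W\bfl\|^2\}\le n(v+1)$, the event $\|W\bfl\|\le2\sqrt{nv}$ has probability at least $1/2$. On this event, apply~\eqref{eq_z} to
\[
 g(\bfx)=tA\bfl+M\bfz+W\bfz .
\]
The vector $M\bfz$ is a multiple of $\bsig$ and has norm $O(t\sqrt{nv})$, so each of its entries is $O(t\sqrt v)$. Moreover, $\|W\bfz\|=o(t\sqrt{nv})$. Thus, for a deterministic constant $K$, all but $o(n)$ agents satisfy
\begin{align}\label{eq_deg}
 |g(x_i)/t-\deg(i)|\le K\sqrt v .
\end{align}

Call $i$ high if $\deg(i)>\Delta+K\sqrt v$, and low if $\deg(i)<\Delta-K\sqrt v$. Two degrees share only one edge variable, so by the central limit theorem their standardizations converge to independent standard normal variables. By Chebyshev's inequality, w.h.p.\ each community has $(\delta+o(1))n$ high agents and $(\delta+o(1))n$ low agents, where $2\delta=\PP\{N(0,1)>K\}>0$.

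Discard the agents violating~\eqref{eq_deg}. As $g$ is increasing, every remaining high agent has a larger opinion than every remaining low agent. The two clusters are separated by a threshold, since each opinion is assigned to a nearest cluster mean. So one cluster contains all remaining high agents or all remaining low agents. With probability at least $1/2-o(1)$, therefore, at least $(\delta-o(1))n$ agents are mislabeled.

\subsubsection{Proof of (ii)}
Here $\lambda(\bar u_2)\ge n(\ld-\ls)/2$. Write $\bfx=t\bsig+\bfz$ with $\bfz\perp\bsig$. By~\eqref{eq_M}, $-\bfz^\tp M\bfz\le0$. Lemma~\ref{lem_proj}, \eqref{eq_W}, and~\eqref{eq_condB} give
\[
 \|\bfz\|\le\frac{4\|W\|\,\|\bfx\|}{n(\ld-\ls)}=o(\|\bfx\|).
\]
Hence $nt^2\sim\|\bfx\|^2$, and Lemma~\ref{lem_kmeans} bounds the number of mislabeled agents by $4\|\bfz\|^2/t^2=o(n)$.\hfill\QED

\subsection{Proof of Proposition~\ref{prop_counter}}\label{app_counter}

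\subsubsection{Part (i.a)}
Take $\mu=1/100$, $m\to\infty$, and
\[
 n_1=m^3,\quad n_2=m,\quad
 (\ell_{11},\ell_{12},\ell_{22})=\Big(\frac{\mu}{m^2},\frac{\mu}{m},\mu\Big).
\]
All hypotheses other than~\eqref{eq_condA} hold, with $D=\mu m$, $\Delta\sim\mu m^2$, and $\lambda(\bar u_1)\sim2D$. Take any $u>\bar u_1$ so close to $\bar u_1$ that $\lambda\sim2D=m/50$.

W.h.p.\ the graph is connected and $\lambda_{\max}(A)\ge\max_i\sqrt{\deg(i)}\sim m/10$, so $u>u_1$. For every $u>u_1$ there is exactly one positive equilibrium $\bfx$. Indeed, iterating the increasing map $\Phi(\bfx)=(u/d)\tanh(\alpha\bfx+\gamma A\bfx)$ from a small multiple of the Perron vector produces one. If $\bfx'$ is another and $\tau:=\min_ix_i/x_i'<1$, strict concavity gives the contradiction $\bfx\ge\Phi(\tau\bfx')>\tau\bfx'$. Up to sign, these equilibria form the bifurcating branch.

For $i\in\cV_1$, let $k_i$ be its number of neighbors in $\cV_2$, and put $F:=\{i\in\cV_1:k_i\ge1\}$. The $k_i$ are independent binomial variables with mean $\mu$. So w.h.p.\ $|F|\sim(1-e^{-\mu})n$, $\sum_ik_i\sim\mu n$, and $\sum_ik_i^4=O(n)$. Let $N_j$ be the set of neighbors of $j$ in $\cV_1$. Chernoff bounds, applied first to $|N_j|$ and then conditionally on $N_j$, show that w.h.p., uniformly in $j$,
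\begin{align*}
 |N_j|&\sim D,&\textstyle\sum_{i\in N_j}k_i&\sim\mu D&&(j\in\cV_1),\\
 |N_j|&\sim\Delta,&\textstyle\sum_{i\in N_j}k_i&\sim(1+\mu)\Delta&&(j\in\cV_2).
\end{align*}
Likewise, each $j\in\cV_2$ has $(1+o(1))D$ neighbors in $\cV_2$.

Let $H$ and $h$ be the largest and smallest opinions in $\cV_2$, and let $\rho:=\max_{i\in\cV_1}(\lambda x_i/H-k_i)$ be attained at $j$. If $\rho>0$, then $\lambda x_j\le g(x_j)=[A\bfx]_j$ gives
\[
 \rho\le\lambda^{-1}\textstyle\sum_{i\in N_j}(k_i+\rho)=(\tfrac12+o(1))(\mu+\rho).
\]
Hence $\rho\le2\mu$, that is,
\begin{align}\label{eq_upper}
 x_i\le(k_i+2\mu)H/\lambda,\quad i\in\cV_1 .
\end{align}
For $0<t\le h/\lambda$ we have $g(t)=(\lambda+O(1))t$, because $dt/u\le1/\lambda$, $\Delta=O(\lambda^2)$, and $d/u=O(1)$. Since $g(x_i)\ge h$ on $F$,
\begin{align}\label{eq_lower}
 x_i\ge(1-o(1))h/\lambda,\quad i\in F .
\end{align}
Insert these bounds in~\eqref{eq_g} at the two extreme agents of $\cV_2$. With $\Delta/\lambda\sim m/2$, this gives
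\[
 g(H)/H\le(0.525+o(1))m,\quad g(h)/h\ge(0.5-o(1))m .
\]
The function $(g(t)/t-\lambda)/t^2$ increases for $t>0$, so $(h/H)^2\ge0.48/0.505-o(1)$. By~\eqref{eq_lower}, $x_i\ge0.9H/\lambda$ on $F$, and
\[
 Q(F)\ge|F|(0.9H/\lambda)^2\ge18mH^2 .
\]

On the other hand,~\eqref{eq_upper} gives $\|\bfx\|_1\le(1.5+o(1))m^2H$. If $|T|\le\delta n$, then~\eqref{eq_upper} and the Cauchy--Schwarz inequality give
\begin{align*}
 Q(T)&\le\textstyle\sum_{i\in T}x_i^2+\|\bfx\|_1^2/(n-|T|)\\
 &\le\Big(1+O(\sqrt\delta)+\frac{2.25+o(1)}{1-\delta}\Big)mH^2 .
\end{align*}
This is below $Q(F)$ for a small constant $\delta>0$. So both clusters have more than $\delta n$ agents, and w.h.p.\ the accuracy is at most $1-\delta+o(1)$.

\subsubsection{Part (ii)}
Suppose that $\ls,\ld\le2/3$ and that the balanced labeling is uniformly random. By~\cite[Theorem~2.5 and Proposition~2.10]{mns}, an estimator that sees the whole graph can achieve almost exact recovery only if $n(\ld-\ls)^2/(\ls+\ld)\to\infty$. Algorithm~\ref{alg} is such an estimator, as long as the choice of equilibrium and the breaking of ties do not use the hidden labels. Hence~\eqref{eq_condB} is necessary, and $\ls=1/2$, $\ld=1/2+1/n$ is a counterexample.\hfill\QED

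\subsection{Fixed Offset in Theorem~\ref{thm_main}~(i.a)}\label{app_fixed}
Let $\alpha>0$, let $u-\bar u_1$ be any positive constant, and let $\bfx$ be the positive equilibrium. We show that almost exact recovery then holds even without~\eqref{eq_condA}.

Put $\xi:=D/\Delta=\Theta(\sqrt{n_2/n_1})$. Since $\xi\to0$, $u$ converges to a limit larger than $d/\alpha$. So $g/\Delta$, which is convex on $[0,u/d)$, has a positive zero $t_0$. Its restriction to $[t_0,u/d)$ has an inverse $f$ that is Lipschitz uniformly in $n$, and $f(t_0)-t_0$ has a positive limit. By~\eqref{eq_g}, $\bfx=f(A\bfx/\Delta)$.

By the Chernoff bound, w.h.p.\ each agent of $\cV_1$ has $(1+o(1))D$ neighbors in $\cV_1$ and $o(D)$ in $\cV_2$. The same holds for agents of $\cV_2$ with $\Delta$ in place of $D$. The opinions are bounded, so $x_i=t_0+o(1)$ on $\cV_1$. Substituting once more gives $x_i=f(\xi t_0)+o(\xi)$ on $\cV_1$ and $x_i=f(t_0)+o(1)$ on $\cV_2$, uniformly in $i$. Lemma~\ref{lem_kmeans} applies with $r=o(n_1\xi^2+n_2)=o(n_2)$.\hfill\QED

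\end{document}
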